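# Do More Frequent Visits Help? Comparing Monitoring Schedules When Learning a Patient's Response Type

Claude

*Autonomous unpublished manuscript*

## Abstract

A physician who is learning whether a drug works for a patient usually revises treatment only at periodic visits. Halving the time between visits cannot hurt, because the old visits remain available. We ask whether other increases in visit frequency are also safe. We work in the two-type bandit model of Negoescu et al. (2017), with free, equally spaced visits and all-or-nothing doses. Responders relapse at a positive rate, and neither relapse nor progress faster than non-responders.

When relapses are informative but day-to-day health is not, safety is governed by the *difference* between the two frequencies. Adding a sufficiently large fixed number of visits per unit time weakly improves the optimal value at every prior. A sufficiently small addition to a frequency bounded away from zero always lowers the value at some prior, however often the patient is already seen. For bounded intervals, the largest such loss has the exact order of the squared interval. When day-to-day health carries any information, the value is monotone at all sufficiently high frequencies, simultaneously for all priors. In both cases, multiplying the frequency by a factor greater than one is safe at every initial frequency only if the factor is an integer. We illustrate the results with multiple sclerosis.

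## 1 Introduction

Drugs for chronic diseases such as multiple sclerosis (MS) often benefit only some patients, and the physician finds out which ones by trying them. Negoescu et al. (2017) model this as a continuous-time bandit in which evidence comes from daily quality of life, relapses, and disease progression. In their Appendix C, they allow decisions only every $\Delta$ units of time and show that an interval $\Delta$ does at least as well as $2\Delta$. They interpret this as confirming that more frequent monitoring is beneficial.

Their argument uses only that one schedule contains the other. A clinic that moves from four visits a year to five gives up most of its old decision dates, and the argument then says nothing. One might still expect an improvement. When learning is driven by relapses, the physician wants to stop just after a relapse, and relapses favor no calendar date. Shorter intervals should simply mean shorter waits.

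This raises several questions. Is the optimal value monotone in the visit frequency? If not, how many visits must be added to guarantee that no patient is worse off? Does the answer depend on where the evidence comes from? Under Assumption 1 below, our contributions are as follows.

- **Learning from events alone.** Suppose daily health is uninformative. There is a constant $C$ such that adding at least $C$ visits per unit time is safe at every prior. For frequencies bounded away from zero, there is also a constant $c>0$ such that *every* addition of at most $c$ visits per unit time is strictly harmful at some prior. So the value functions are ordered on no interval of frequencies. For bounded $\Delta$, the worst harm from shortening the interval $\Delta$ has exact order $\Delta^2$ (Theorem 1).

- **Learning from daily health.** If daily health is informative, however weakly, then beyond some frequency every further increase is safe at every prior (Theorem 2). This cannot extend to all frequencies: every non-integer frequency ratio fails when visits are sufficiently rare (Theorem 3).

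- **Willingness to treat.** When daily health is uninformative, a closed-form criterion determines, apart from a boundary case, whether the discontinuation threshold is monotone for short intervals (Theorem 4). At the MS event rates of Negoescu et al. (2017), it is not.

### 1.1 Relevant Literature

The model is related to the two-type bandits of Cohen & Solan (2013) and Keller & Rady (2015). For a *fixed* schedule, our problem is equivalent to a perpetual Bermudan put. Its solution through the extremum of a random walk goes back to Darling et al. (1972); see also Mordecki (2002) and Boyarchenko & Levendorskiĭ (2002). We use that solution and the identity of Spitzer (1956) as tools, and claim no novelty for them. Noba et al. (2026) characterize Gittins indices of Lévy arms with renewal decision times and prove monotonicity in the rate of Poisson decision times. Poisson schedules can be nested by thinning, whereas periodic ones generally cannot.

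The closest comparisons of non-nested grids that we know are the following two. Bisewski & Jasnovidov (2021, Corollary 2.5) prove that the discrete Pickands constant of Brownian motion decreases with the mesh. That result orders one number, while Theorem 2 orders entire value functions and allows jumps. Talpur & Sarhangian (2026) find non-monotonicity in the review period of a deterministic fluid queue, and observe numerically that randomness smooths it. Theorem 1 shows that, in our model, it survives Poisson randomness at every frequency.

Shorter periods can also hurt in repeated games (Abreu et al. 1991), but for incentive reasons that are absent here. Our mechanism is closer to the lattice oscillations of binomial inference (Brown et al. 2001).

Two further techniques are borrowed. Detecting a sign change through a Laplace transform is Landau's method from analytic number theory. The zeta-function expansion in Lemma 4 is of the type developed by Chernoff (1965), Chang & Peres (1997), and Janssen & van Leeuwaarden (2007).

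## 2 Model Formulation

### 2.1 Model Framework

A decision maker (DM) chooses between a safe arm, indexed by $0$, and a risky arm of unknown type $\theta\in\{G,B\}$. The prior probability of $G$ is $p\in(0,1)$. An arm with index $i\in\{0,G,B\}$ generates three independent streams:

- Brownian rewards with drift $\mu_i$ and volatility $\sigma>0$;
- life events at Poisson rate $\lambda_i$, each costing $D$;
- a stopping event at rate $\eta_i\ge0$, which pays $V$ and ends the problem.

Rewards are discounted at rate $r>0$. With $r_i=r+\eta_i$, the value of using arm $i$ throughout is $A_i=(\mu_i-\lambda_iD+\eta_iV)/r_i$.

At times $0,\Delta,2\Delta,\dots$, the DM reviews the history and selects one arm for the next period. Let $J^\Delta(p)$ be the optimal value. We compare intervals $\Delta_1<\Delta_2$, with frequencies $f_i=1/\Delta_i$. We say that $\Delta_1$ *dominates* $\Delta_2$ if $J^{\Delta_1}(p)\ge J^{\Delta_2}(p)$ for all $p$. The value functions *cross* if each is strictly larger at some prior. Dominance is immediate when $\Delta_2/\Delta_1$ is an integer.

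The following assumption is in force throughout.

**Assumption 1.** $A_B<A_0<A_G$, $\;0<\lambda_G\le\lambda_B$, $\;\eta_G\le\eta_B$, *and* $(\mu_G,\lambda_G)\ne(\mu_B,\lambda_B)$.

### 2.2 Interpretation for Chronic Diseases

**Arms and events.** The risky arm is the drug, and type $G$ is a responder. Life events are relapses, and the stopping event is progression.

**Information.** Daily health is informative exactly when $\mu_G\ne\mu_B$. The monitoring analysis of Negoescu et al. (2017) takes $\mu_G=\mu_B$, while their main model takes $\mu_G\ne\mu_B$.

**Dominance.** A clinic applies one schedule to patients with different priors. Dominance says that a change of schedule harms none of them. Visits are free, so any harm is due to timing alone.

## 3 Analysis

We first reduce the problem to one dimension. Write $\lambda=\lambda_B$ and

$$\rho=\frac{|\mu_G-\mu_B|}{\sigma},\qquad b=\log\frac{\lambda_B}{\lambda_G},\qquad \gamma=\lambda_B+\eta_B-\lambda_G-\eta_G .$$

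For a treated non-responder who has not progressed, the log-odds of type $G$ change by

$$X_t=\rho W_t+(\gamma-\rho^2/2)t-bN_t .$$

Here $W$ is a standard Brownian motion and $N$ is an independent Poisson process of rate $\lambda$. Expectations refer to this law. Then $\mathbb E\,e^{sX_t-r_Bt}=e^{t\psi(s)}$, where

$$\psi(s)=\tfrac12\rho^2s(s-1)+\gamma s+\lambda(e^{-bs}-1)-r_B .$$

The function $\psi$ is convex, with $\psi(0)<0$ and $\psi(-\infty)=\infty$. It therefore has a unique negative zero $-\nu$, and $d:=-\psi'(-\nu)>0$.

Let $\mathbf e$ be an independent exponential time of rate $r_B$, and put

$$I_\Delta=\min\{X_{n\Delta}:0\le n\Delta<\mathbf e\},\qquad y_\Delta=\log\mathbb E\,e^{I_\Delta}\le0,\qquad Z_\Delta=e^{I_\Delta-y_\Delta}.$$

**Lemma 1.** *Let $e^y=\frac{p(A_G-A_0)}{(1-p)(A_0-A_B)}$ and $g(x)=r_Ge^x-r_B$. Then $J^\Delta(p)=A_0+(1-p)(A_0-A_B)\,v_\Delta(y)$, where*

$$v_\Delta(y)=\sup_S\mathbb E\int_0^Se^{-r_Bt}g(y+X_t)\,dt=\mathbb E(e^yZ_\Delta-1)^+ \tag{1}$$

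*and $S$ ranges over stopping times with values in $\{0,\Delta,2\Delta,\dots,\infty\}$. It is optimal to discontinue at the first visit with $y+X_t<y_\Delta$.*

The next lemma turns a comparison at all priors into a comparison of two numbers. Define

$$\chi_s(x)=\begin{cases}e^{sx},&x\ge0,\\ 1+s(e^x-1),&x<0,\end{cases}\qquad R_s(t)=e^{-r_Bt}\,\mathbb E\chi_s(X_t).$$

**Lemma 2.** *Let $u=\operatorname{Re}s\in(-\nu,0)$. Then $\mathbb EZ_\Delta^s=e^{F_\Delta(s)}$, where*

$$F_\Delta(s)=\sum_{n\ge1}\frac{e^{-r_Bn\Delta}}n\,\mathbb E\big[e^{sX_{n\Delta}}-\chi_s(X_{n\Delta})\big]=-\log\big(1-e^{\Delta\psi(s)}\big)-\sum_{n\ge1}\frac{R_s(n\Delta)}n. \tag{2}$$

*The difference $w=v_{\Delta_1}-v_{\Delta_2}$ satisfies*

$$\hat w(s):=\int_{\mathbb R}e^{-sy}w(y)\,dy=\frac{e^{F_{\Delta_1}(s)}-e^{F_{\Delta_2}(s)}}{s(s-1)}, \tag{3}$$

$$2\int_{\mathbb R}e^{-uy}w^\pm(y)\,dy\ \ge\ |\hat w(s)|-|\hat w(u)|. \tag{4}$$

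*In particular, the value functions cross if $|\hat w(s)|>|\hat w(u)|$.*

We can now state the main result for learning from events alone.

**Theorem 1.** *Suppose $\mu_G=\mu_B$, and fix $\bar\Delta<\infty$.*

*(i) There is $c>0$ such that $J^{\Delta_1}$ and $J^{\Delta_2}$ cross whenever $\Delta_2\le\bar\Delta$ and $0<f_1-f_2\le c$.*

*(ii) There is $C<\infty$ such that $\Delta_1$ dominates $\Delta_2$ whenever $f_1-f_2\ge C$, with no restriction on $\Delta_2$.*

*(iii) There is $K<\infty$ such that, for all $\Delta_2\le\bar\Delta$,*

$$\frac{\Delta_2^2}K\le\sup_{\Delta_1<\Delta_2}\ \sup_p\,\big[J^{\Delta_2}(p)-J^{\Delta_1}(p)\big]\le K\Delta_2^2 .$$

*The lower bound holds with $p$ restricted to a compact subinterval of $(0,1)$ that does not depend on $\Delta_2$.*

To see the mechanism, let $\tau=b/\gamma$ be the event-free time that offsets one relapse. When $\rho=0$, the log-odds modulo $b$ are deterministic and have period $\tau$. Although relapses are random, the dates at which the belief can lie near the threshold are therefore fixed in advance. The alignment of visits with those dates changes the value by an amount of order $\Delta^2$. Shorter waits yield a gain of order $\Delta_2-\Delta_1\approx(f_1-f_2)\Delta^2$. The two effects are comparable when $f_1-f_2$ is of order one.

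Part (i) needs no arithmetic relation between the interval and $\tau$, because Dirichlet's approximation theorem always supplies a close enough alignment. Part (iii) shows that the harm does not escape to extreme priors as visits become frequent.

Any information in daily health changes the conclusion.

**Theorem 2.** *Suppose $\mu_G\ne\mu_B$. There is $\Delta^*>0$ such that $\Delta_1$ dominates $\Delta_2$ whenever $\Delta_1<\Delta_2\le\Delta^*$.*

A convergence rate for $J^\Delta$ as $\Delta\to0$ would not give this, since the two intervals may be arbitrarily close and the prior arbitrarily extreme. The proof writes the derivative in $\Delta$ as a renewal measure convolved with a kernel. The kernel changes sign, and we show that the renewal measure averages out its negative part. When $b=0$, the theorem also orders perpetual Bermudan put prices in the Black–Scholes model with interest rate $r_B$ and dividend yield $r_G\in(0,r_B]$.

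The restriction to short intervals is necessary.

**Theorem 3.** *If $\kappa>1$ is not an integer, then $J^\Delta$ and $J^{\kappa\Delta}$ cross for all sufficiently large $\Delta$. Hence, for $\kappa>1$, the interval $\Delta$ dominates $\kappa\Delta$ for every $\Delta>0$ if and only if $\kappa$ is an integer.*

Finally, let $p^\Delta$ be the prior corresponding to $y_\Delta$. By (1), starting treatment is strictly valuable exactly when $p>p^\Delta$.

**Theorem 4.** *Suppose $\mu_G=\mu_B$. Let $\xi\in(0,1)$ solve $\xi e^{-\xi}=\lambda\tau e^{-(\lambda+r_B)\tau}$, and put $\Theta=\gamma\xi/(1-\xi)$.*

*(i) If $\Theta<\lambda_B-\lambda_G$, then $p^\Delta$ is strictly increasing for small $\Delta$.*

*(ii) If $\Theta>\lambda_B-\lambda_G$, then $p^\Delta$ has a negative right derivative at $\Delta=\tau/n$ for every sufficiently large integer $n$.*

In case (ii), there are patients whom the DM would decline to treat at interval $\tau/n$, but would treat if visits were slightly *less* frequent.

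## 4 Case Study: Multiple Sclerosis

We use the rates for the lowest disability state in Table 1 of Negoescu et al. (2017). Non-responders have monthly relapse and progression probabilities of $0.0799$ and $0.004438$, and both are halved for responders. With 3% annual discounting, the monthly parameters are approximately as follows.

| $\lambda_B$ | $\lambda_G$ | $\eta_B$ | $\eta_G$ | $r$ | $\tau$ | $\xi$ | $\Theta$ |
|---|---|---|---|---|---|---|---|
| 0.08327 | 0.04077 | 0.00445 | 0.00222 | 0.00246 | 15.97 | 0.541 | 0.0528 |

Thus one relapse cancels about sixteen quiet months. Suppose first that daily health is uninformative. Since $\Theta>\lambda_B-\lambda_G=0.0425$, Theorem 4(ii) applies for all rewards satisfying Assumption 1. Slightly more frequent visits can then make interferon-β not worth starting for a marginal patient, and this happens at arbitrarily high frequencies.

The base case of that study instead assumes a small quality-of-life difference between the types. Theorem 2 then rules out such reversals at sufficiently high frequencies. The qualitative effect of visit frequency therefore depends on a parameter for which the authors found no published estimate.

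## 5 Conclusions, Limitations, and Future Directions

Under Assumption 1, integer multiples are the only proportional increases in visit frequency that are always safe. When daily health is uninformative, a large enough additive increase is also safe, and the required amount does not vanish at high frequencies. When daily health is informative, every increase is eventually safe.

We have not computed useful numerical values of $c$, $C$ or $\Delta^*$. Since the harm in Theorem 1 is of second order, we do not claim that it is clinically large at monthly visits. Our results also exclude unscheduled visits prompted by a relapse.

One natural extension is to allow several informative relapse severities. The proof of Theorem 1(i) would then involve simultaneous Diophantine approximation, and we do not know whether its conclusion survives.

## Appendix: Proofs

The letter $K$ denotes a positive constant that may change from line to line. Unless stated otherwise, it and the constants in $O(\cdot)$ depend only on the primitives and on $\bar\Delta$.

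### A The Stopping Problem

**Proof of Lemma 1.** A period on the safe arm leaves the belief unchanged. It multiplies the nonnegative excess value $J^\Delta-A_0$ by $e^{-r_0\Delta}<1$. So the safe arm is optimal only when this excess is zero, and we may assume that discontinuation is permanent.

Generate the reward and relapse signals independently of the stopping event. Planning to discontinue at $S$ is worth $A_0+(A_\theta-A_0)\mathbb E_\theta\int_0^Sr_\theta e^{-r_\theta t}dt$ under type $\theta$. On signal histories up to time $t$, we have $e^{-r_Gt}d\mathbb P_G=e^{X_t-r_Bt}d\mathbb P_B$. This gives the first expression in (1), and also

$$v_\Delta(y)=e^y-1+\sup_S\mathbb E\big[e^{-r_BS}(1-e^{y+X_S});\,S<\infty\big].$$

Let $P(y)=\mathbb E(1-e^yZ_\Delta)^+$. Since $\mathbb EZ_\Delta=1$ and $Z_\Delta\le e^{-y_\Delta}$, we have $P(y)\ge1-e^y$, with equality for $y\le y_\Delta$.

With probability $e^{-r_B\Delta}$, the variable $I_\Delta$ is distributed as $\min(0,X_\Delta+I')$, where $I'$ is an independent copy. Otherwise it is zero. Hence $P(y)\ge e^{-r_B\Delta}\mathbb EP(y+X_\Delta)$, with equality for $y\ge y_\Delta$.

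As $0\le P\le1$, optional stopping shows that the last supremum equals $P(y)$ and is attained by the stated rule. Finally, $e^y-1+P(y)=\mathbb E(e^yZ_\Delta-1)^+$. □

**Proof of Lemma 2.** Spitzer's identity says that the minimum of a geometrically killed random walk is compound Poisson. For $I_\Delta$, the Lévy measure is

$$\sum_{n\ge1}\frac{e^{-r_Bn\Delta}}n\,\mathbb P(X_{n\Delta}\in dx),\qquad x<0. \tag{5}$$

It integrates $e^{ux}$ because $\psi(u)<0$. So $\mathbb EZ_\Delta^s$ is the exponential of the integral of $e^{sx}-1-s(e^x-1)$ against (5), which is (2).

Next, $w$ is the difference of two functions $P$ from the previous proof, and

$$\int_{\mathbb R}e^{-sy}(1-ze^y)^+dy=\frac{z^s}{s(s-1)}\qquad(z>0,\ \operatorname{Re}s<0). \tag{6}$$

This gives (3). Inequality (4) follows from $2w^\pm=|w|\pm w$. □

### B Learning from Events Alone

Here $\rho=0$, so $b,\gamma>0$ and $X_t=\gamma t-bN_t$. Put $\delta=\Delta_2-\Delta_1$.

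**Proof of Theorem 1(i).** Let $Q$ be a large integer, to be fixed at the end. Set

$$\epsilon=Q^{-3/2},\qquad c=Q^{-3},\qquad u=-\nu+\epsilon .$$

Constants in this proof do not depend on $Q$. The hypothesis gives $\delta\le c\Delta_2^2$.

*Step 1: choice of $s$.* Dirichlet's theorem gives integers $k$ and $1\le m\le Q$ such that $\vartheta=2\pi(m\tau/\Delta_2-k)$ satisfies $|\vartheta|\le2\pi/Q$. With $\Lambda=\lambda e^{b\nu}$, we have $d=b\Lambda-\gamma$. Define

$$\omega=\frac{2\pi m}{\gamma\Delta_2},\qquad\omega'=-\frac{\Lambda\vartheta}d,\qquad s=u+i(\omega+\omega').$$

Then $\omega\ge1/K$ and $|s|\le K\omega$. Since $b\omega\equiv\vartheta\pmod{2\pi}$ and $\psi(-\nu)=0$,

$$\psi(s)-i\gamma\omega=\gamma(\epsilon+i\omega')+\Lambda\big(e^{-b\epsilon-i(b\omega'+\vartheta)}-1\big)=-d\epsilon+O(Q^{-2}).$$

For $\Delta\in[\Delta_1,\Delta_2]$, we have $m(1/\Delta-1/\Delta_2)\le Q^{-2}$. Therefore

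$$\Delta\psi(s)=2\pi im-d\epsilon\Delta\big(1+O(Q^{-1/2})\big),\qquad\psi(u)=-d\epsilon\big(1+O(\epsilon)\big). \tag{7}$$

*Step 2: the size of $e^{F_\Delta}$.* We have $\operatorname{Re}\chi_s\le1+\nu\mathbf 1_{(-\infty,0)}$ and $\mathbb P(X_t<0)\le\lambda t$. Hence $\operatorname{Re}R_s(t)\le e^{-r_Bt}(1+\nu\lambda t)$. Also $\chi_u>0$, so keeping only the event $N_t=0$ gives $R_u(t)\ge e^{-(r_B+\lambda+\nu\gamma)t}$. By (2) and (7),

$$|e^{F_\Delta(s)}|\ge\frac{e^{-\nu\lambda/r_B}(1-e^{-r_B\Delta})}{|1-e^{\Delta\psi(s)}|}\ge\frac1{K\epsilon},\qquad e^{F_\Delta(u)}\le\frac{1-e^{-(r_B+\lambda+\nu\gamma)\Delta}}{1-e^{\Delta\psi(u)}}\le\frac K\epsilon. \tag{8}$$

*Step 3: derivatives in $\Delta$.* The function $\chi_s$ is continuously differentiable, with $|\chi_s|\le1+|s|$ and $|\chi_s'|\le|s|$. Let $\mathcal A\chi=\gamma\chi'+\lambda(\chi(\cdot-b)-\chi)-r_B\chi$. Then $R_s'(t)=e^{-r_Bt}\mathbb E\mathcal A\chi_s(X_t)$, so $|R_s'(t)|\le K\omega e^{-r_Bt}$. We may thus differentiate (2) term by term:

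$$\partial_\Delta F_\Delta(s)=\frac{\psi(s)}{e^{-\Delta\psi(s)}-1}-\sum_{n\ge1}R_s'(n\Delta). \tag{9}$$

The sum is $O(\omega/\Delta)$, so (7) gives

$$\partial_\Delta F_\Delta(s)=\frac{i\gamma\omega}{d\epsilon\Delta_2}\big(1+O(Q^{-1/2})\big). \tag{10}$$

At the real point $u$, the leading terms in (9) cancel. Indeed, $\mathcal A\chi_u$ is bounded and Lipschitz uniformly in $Q$, so $R_u'$ is Lipschitz with $|R_u''(t)|\le Ke^{-r_Bt}$ almost everywhere. Comparing the sum with $\Delta^{-1}\int_0^\infty R_u'=-1/\Delta$ shows that it equals $-1/\Delta+O(1)$. The first term of (9) also equals $-1/\Delta+O(1)$. Hence

$$|\partial_\Delta F_\Delta(u)|\le K. \tag{11}$$

*Step 4: comparison.* By (3), (8) and (11), $|\hat w(u)|\le K\delta Q^{3/2}$. By (10), $|F_{\Delta_1}(s)-F_{\Delta_2}(s)|$ lies between two positive constant multiples of $\omega\delta/(\epsilon\Delta_2)$. This quantity is at most $Kmc/\epsilon\le KQ^{-1/2}$. Using (8) and $|e^z-1|\ge|z|/2$ for small $z$, we obtain

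$$|\hat w(s)|\ge\frac1{K\omega^2}\cdot\frac1\epsilon\cdot\frac{\omega\delta}{\epsilon\Delta_2}\ge\frac{\delta}{Km\epsilon^2}\ge\frac{\delta Q^2}K .$$

For a sufficiently large $Q$, independent of $\Delta_1$ and $\Delta_2$, inequality (4) therefore gives

$$\int_{\mathbb R}e^{-uy}w^\pm(y)\,dy\ge\delta>0. \tag{12}$$

So the value functions cross. □

The remaining parts need an estimate of the cost of waiting.

**Lemma 3.** *Let $\rho=0$ and $\Delta_1<\Delta_2\le\bar\Delta$. If $y\le y_{\Delta_2}$, then $w(y)\ge0$. Otherwise there is a number $0<M\le\min(1,e^{-\nu y})$ such that*

$$w(y)\ge M\big(\delta/K-K\Delta_2^2\big).$$

**Proof.** Put $a=y_{\Delta_2}$. By (1), $0\le v_{\Delta_2}(x)\le(e^{x-a}-1)^+$, which proves the first claim.

For $y>a$, let $Y_t=y+X_t$, $T=\inf\{t:Y_t<a\}$ and $M=\mathbb Ee^{-r_BT}$. Discounted quantities are zero on $\{T=\infty\}$. Optional stopping of the positive martingale $e^{-\nu X_t-r_Bt}$ gives $M\le e^{-\nu(y-a)}\le e^{-\nu y}$. Write $T_\Delta=\Delta\lceil T/\Delta\rceil$.

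Let $S_1<S_2<\cdots$ be the starting times, before $T$, of the sojourns of $Y$ in $[a,a+b)$. Every $S_j$ with $j\ge2$ is a relapse time. Moreover, two relapses within time $\tau$ after $S_1$ force $T\le S_1+\tau$. Hence

$$\mathbb E\sum_je^{-r_BS_j}\le(1+\lambda/r_B)\,\mathbb Ee^{-r_BS_1}\le KM .$$

The time $T$ can occur only as the end of a sojourn. A sojourn starting at $z$ ends with $T=S_j+t$ with density $\lambda e^{-\lambda t}$, for $0<t<(a+b-z)/\gamma\le\tau$. In that case $Y_T=z+\gamma t-b$. Summing over sojourns gives, for $x>0$,

$$\mathbb E\big[e^{-r_BT};\,Y_T>a-x\big]\le KxM, \tag{13}$$

$$\Big|\mathbb E\big[e^{-r_BT}g(Y_T)(T_\Delta-T-\Delta/2)\big]\Big|\le K\Delta^2M. \tag{14}$$

For (14), integrate by parts within each sojourn. The function $t\mapsto\Delta\lceil t/\Delta\rceil-t-\Delta/2$ has a primitive bounded by $\Delta^2$, and $g,g'$ are bounded on $(-\infty,0]$.

Put $L=-\mathbb E[e^{-r_BT}g(Y_T)]$. Since $r_G\le r_B$ and $a\le0$, we have $-g(Y_T)\ge r_B(1-e^{Y_T-a})$. Taking $x=1/(2K)$ in (13) then shows that $L\ge M/K$.

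The function $g$ is bounded and Lipschitz on $(-\infty,\gamma\bar\Delta]$, and $\mathbb E|X_t|\le Kt$. So the strong Markov property and (14) give, for $\Delta\le\bar\Delta$,

$$\mathbb E\int_T^{T_\Delta}e^{-r_Bt}g(Y_t)\,dt=-\tfrac12L\Delta+O(\Delta^2M).$$

Let $\Pi=\mathbb E\int_0^Te^{-r_Bt}g(Y_t)dt$. Since $T_{\Delta_1}$ is feasible,

$$v_{\Delta_1}(y)\ge\Pi-\tfrac12L\Delta_1-K\Delta_2^2M .$$

The optimal rule for $\Delta_2$ does not stop before $T_{\Delta_2}$. At that time, $Y\le Y_T+\gamma\Delta_2$. Its continuation value is therefore at most $K\Delta_2$, and is zero unless $Y_T>a-\gamma\Delta_2$. By (13),

$$v_{\Delta_2}(y)\le\Pi-\tfrac12L\Delta_2+K\Delta_2^2M .$$

Subtracting proves the lemma. □

**Proof of Theorem 1(ii).** We have $\delta/\Delta_2^2=f_2(f_1-f_2)/f_1\ge\frac12\min(f_2,f_1-f_2)$. By Lemma 3 with $\bar\Delta=1$, there is $C_1\ge1$ such that dominance holds whenever $f_2\ge C_1$ and $f_1-f_2\ge C_1$.

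Take $C=3C_1$. If $f_2<C_1$, choose an integer multiple $f_3$ of $f_2$ in $[C_1,2C_1]$. Then $1/f_1$ dominates $1/f_3$, which dominates $1/f_2$ by nesting. □

**Proof of Theorem 1(iii).** Lemma 3 gives $w^-(y)\le K\Delta_2^2\min(1,e^{-\nu y})$, and hence the upper bound.

For the lower bound, fix $Q$ as in part (i) and take $f_1=f_2+c$, so that $\delta\ge\Delta_2^2/K$. Since $I_\Delta=0$ when no relapse precedes $\mathbf e$, we have $y_\Delta\ge\underline y:=\log\frac{r_B}{r_B+\lambda}$. So $w^-$ vanishes below $\underline y$.

Also $e^{-uy}w^-(y)\le K\Delta_2^2e^{-\epsilon y}$. Hence there is $\bar y$, independent of $\Delta_2$, such that the range $y>\bar y$ contributes at most $\delta/2$ to the integral of $e^{-uy}w^-$ in (12). It follows that $\max_{[\underline y,\bar y]}w^-\ge\Delta_2^2/K$. The corresponding priors form a compact subinterval of $(0,1)$. □

**Proof of Theorem 4.** By (5), $-y_\Delta=\sum_{n\ge1}\phi(n\Delta)/n$, where

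$$\phi(t)=e^{-r_Bt}\,\mathbb E(1-e^{X_t})^+=e^{-(r_B+\lambda)t}\sum_{k\ge1}\frac{(\lambda t)^k}{k!}\big(1-e^{\gamma(t-k\tau)}\big)^+ .$$

Let $\phi'$ be the right derivative. Then $\phi(0)=0$ and $\phi'(0)=\lambda_B-\lambda_G$. Away from multiples of $\tau$, we have $|\phi'|+|\phi''|\le Ke^{-r_Bt}$. At $k\tau$, the function $\phi'$ jumps up by

$$j_k=\gamma\,\frac{k^k}{k!}\big(\lambda\tau e^{-(\lambda+r_B)\tau}\big)^k .$$

The Lagrange inversion identity $\sum_{k\ge1}k^k(\xi e^{-\xi})^k/k!=\xi/(1-\xi)$ gives $\sum_kj_k=\Theta$.

The function $E(t)=\phi'(t)+\sum_kj_k\mathbf 1\{t<k\tau\}$ is absolutely continuous, with $E$ and $E'$ integrable. The first-order Euler–Maclaurin formula and the Riemann–Lebesgue lemma give

$$\sum_{n\ge1}E(n\Delta)=\frac1\Delta\int_0^\infty E-\frac{E(0)}2+o(1)\qquad(\Delta\to0).$$

Here $\int_0^\infty E=\sum_kj_kk\tau$ and $E(0)=\lambda_B-\lambda_G+\Theta$. There are $\lceil k\tau/\Delta\rceil-1$ integers $n\ge1$ with $n\Delta<k\tau$. Hence the right derivative of $y_\Delta$ is

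$$-\sum_{n\ge1}\phi'(n\Delta)=\frac{\lambda_B-\lambda_G-\Theta}2+\sum_{k\ge1}j_k\Big(\Big\lceil\frac{k\tau}\Delta\Big\rceil-\frac{k\tau}\Delta\Big)+o(1).$$

The last sum is nonnegative and vanishes at $\Delta=\tau/n$. Both claims follow, since $y_\Delta$ is locally Lipschitz and $p^\Delta$ is a smooth function of $y_\Delta$ with positive derivative. □

### C Learning from Daily Health

Let $\beta(z)=z/(e^z-1)$, whose poles are $2\pi ik$ for integers $k\ne0$. Write $\int_{(x)}$ for the upward integral along the line with real part $x$, and $\Phi$ for the standard normal distribution function. For $x\ge0$, define

$$\varphi(x)=\frac1{2\pi i}\int_{(-2)}\frac{e^{zx}}{z^2}\,\beta(-z^2/2)\,dz,\qquad\Gamma(x)=\int_0^xe^{2z}d\Phi(z)=e^2\big(\Phi(x-2)-\Phi(-2)\big).$$

**Lemma 4.** $\displaystyle\inf_{x>0}\big\{e^{2x}\varphi(x)+0.15\,(\Gamma(x)-1)\big\}>0.$

**Proof.** The function $\varphi$ is the limit, as $\varepsilon\downarrow0$, of

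$$\frac1{2\pi i}\int_{(-2)}\frac{e^{zx}\,dz}{2(1-e^{\varepsilon-z^2/2})}=\frac{e^{-x\sqrt{2\varepsilon}}}{2\sqrt{2\varepsilon}}-\frac12\sum_{n\ge1}\frac{e^{-\varepsilon n-x^2/(2n)}}{\sqrt{2\pi n}}. \tag{15}$$

To obtain (15), move the contour to the imaginary axis, crossing only the pole $-\sqrt{2\varepsilon}$, and expand in a geometric series. Since $\sum_ne^{-\varepsilon n}n^{-1/2}=\sqrt{\pi/\varepsilon}+\zeta(\frac12)+o(1)$,

$$\varphi(x)=-\frac{\zeta(1/2)}{2\sqrt{2\pi}}-\frac x2+\Sigma(x),\qquad\Sigma(x)=\sum_{n\ge1}\frac{1-e^{-x^2/(2n)}}{2\sqrt{2\pi n}}. \tag{16}$$

We can also apply Poisson summation to (15), using $\int_0^\infty e^{-\alpha t-x^2/(2t)}(2\pi t)^{-1/2}dt=e^{-x\sqrt{2\alpha}}/\sqrt{2\alpha}$ for $\operatorname{Re}\alpha>0$. The zero mode cancels, leaving

$$\varphi(x)=-\sum_{k\ge1}\frac{e^{-x\sqrt{2\pi k}}}{\sqrt{4\pi k}}\cos\Big(x\sqrt{2\pi k}+\frac\pi4\Big). \tag{17}$$

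The constant term in (16) exceeds $0.291$, and $\Sigma(x)/x^2$ is decreasing. Use $1-e^{-t}\ge t-t^2/2+t^3/6-t^4/24$ and the values

$$\zeta(\tfrac32),\ \zeta(\tfrac52),\ \zeta(\tfrac72),\ \zeta(\tfrac92)\approx2.61238,\ 1.34149,\ 1.12673,\ 1.05471 .$$

They give $\Sigma(1)>0.231$ and $\Sigma(1.25)/1.25^2>0.217$.

In (17), each amplitude multiplied by $e^{2x}$ decreases in $x$. The amplitudes with $k\ge4$ sum to at most $e^{-x\sqrt{6\pi}}/(\sqrt2\,\pi x)$, by comparison with an integral. We consider four ranges.

- On $(0,1]$, we have $\Gamma\ge0$ and $e^{2x}\varphi(x)\ge e^{2x}(0.291-0.5x+0.231x^2)>0.16$. The middle expression is minimized at the larger root, $x\approx0.984$, of $0.082-0.538x+0.462x^2$.
- On $[1,1.25]$, we have $\Gamma\ge\Gamma(1)>1.004$ and $\varphi(x)\ge0.291-0.5x+0.217x^2>0$.
- On $[1.25,1.5]$, we have $\Gamma>1.5$. The $k=1$ term of (17) contributes nonnegatively. Bounding the other terms at $x=1.25$ gives $e^{2x}\varphi(x)>-0.05$.
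- On $[1.5,\infty)$, we have $\Gamma>2.11$. Bounding all terms of (17) at $x=1.5$ gives $e^{2x}|\varphi(x)|<0.162$.

In each range, the expression in the lemma is bounded below by a positive constant. □

**Proof of Theorem 2.** All $o(1)$ terms refer to $\Delta\to0$ and are uniform in the spatial variable.

*Step 1: a formula for the derivative.* For $x>0$, let

$$G_\Delta(x)=\sum_{n\ge1}\frac{e^{-r_Bn\Delta}}n\,\mathbb E(1-e^{x+X_{n\Delta}})^+,\qquad q_\Delta(x)=-\partial_\Delta G_\Delta(x).$$

Set $q_\Delta=0$ on $(-\infty,0]$. Inverting (6) shows that $G_\Delta(x)$ is the inverse Laplace integral of $-\log(1-e^{\Delta\psi(s)})/(s(s-1))$. Since $\rho>0$, this has Gaussian decay on vertical lines, and we may differentiate in $\Delta$. For $x>0$ and any $u\in(-\nu,0)$,

$$q_\Delta(x)=\frac1{2\pi i}\int_{(u)}\frac{e^{sx}}{s(s-1)}\,\frac{\beta(-\Delta\psi(s))}\Delta\,ds. \tag{18}$$

In particular, $e^{-ux}q_\Delta(x)$ is bounded for every such $u$, locally uniformly in $\Delta$. This justifies the interchanges that follow.

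Direct integration and (2) give $\int_0^\infty e^{-sx}G_\Delta(x)dx=F_\Delta(s)/(s(s-1))$. Hence $y\mapsto\mathbb Eq_\Delta(y+\log Z_\Delta)$ has Laplace transform $-\partial_\Delta e^{F_\Delta(s)}/(s(s-1))$. By (3) and uniqueness of the transform, for almost every $y$,

$$w(y)=\int_{\Delta_1}^{\Delta_2}\mathbb E\,q_\Delta(y-y_\Delta+I_\Delta)\,d\Delta .$$

Let $T$ be the first visit time with $X_T<0$. Put $H(dz)=\mathbb E[e^{-r_BT};-X_T\in dz]$ and $U=\sum_{j\ge0}H^{*j}$. The measure $U$ is finite, and decomposing at successive minima shows that the law of $-I_\Delta$ is proportional to it. As $w$ is continuous, it suffices to prove that $U*q_\Delta\ge0$ for all small $\Delta$.

Let $\psi_0(s)=\psi(s)-\lambda e^{-bs}$ if $b>0$, and $\psi_0=\psi$ if $b=0$. In both cases $\psi_0$ is quadratic. Define $q^0$ by (18) with $\psi_0$ in place of $\psi$, again vanishing on $(-\infty,0]$. Put $q^1=q_\Delta-q^0$.

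*Step 2: $U*q^0\ge0$.* Put $h=\rho\sqrt\Delta$ and $s=z/h$. Then $\Delta\psi_0(z/h)=z^2/2+O(h)z+O(h^2)$. The poles of $\beta(-z^2/2)$ have $|\operatorname{Re}z|\ge\sqrt{2\pi}>2$. For small $h$, we may therefore move the contour to $\operatorname{Re}z=-2$. Dominated convergence gives

$$\frac\Delta h\,q^0(hx)=\varphi(x)+o(1)e^{-2x},\qquad x>0 .$$

Let $k(z)=0.15\,e^{-2z/h}\mathbf 1\{z>0\}$. Keeping only passage at time $\Delta$ with no relapse, $H$ dominates on $(0,\infty)$ the normal law with mean $(\rho^2/2-\gamma)\Delta$ and variance $h^2$, multiplied by $e^{-(r_B+\lambda)\Delta}$. Hence

$$(H*k)(hx)\ge0.15\,e^{-2x}\big(\Gamma(x)-o(1)\big).$$

By Lemma 4, $\frac\Delta hq^0\ge k-H*k$ for small $\Delta$. Since $U*(k-H*k)=k\ge0$, the claim follows. This finishes the proof when $b=0$.

*Step 3: the form of $q^1$.* Let $b>0$. For $-\nu-1\le\operatorname{Re}s\le0$ and $\alpha\in[0,1]$, consider $z_\alpha=-\Delta(\psi_0(s)+\alpha\lambda e^{-bs})$. It satisfies

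$$\operatorname{Re}z_\alpha\ge\Delta\big(\tfrac12\rho^2|\operatorname{Im}s|^2-K\big),\qquad|\operatorname{Im}z_\alpha|\le K\Delta(1+|\operatorname{Im}s|).$$

It is also $O(\Delta)$ for bounded $s$. So for small $\Delta$, it lies in $\{|z|\le1\}\cup\{|\operatorname{Im}z|\le\operatorname{Re}z\}$, where $\beta$ is analytic with bounded derivative. We may thus move the contour for $q^1$ to $\operatorname{Re}s=-\nu-1$. On that line,

$$\frac{\beta(z_1)-\beta(z_0)}\Delta=-\lambda e^{-bs}\int_0^1\beta'(z_\alpha)\,d\alpha\ \longrightarrow\ \frac\lambda2e^{-bs}$$

boundedly. Dominated convergence and (6) give

$$q^1(x)=\frac\lambda2(1-e^{x-b})^++o(1)e^{-(\nu+1)x},\qquad x>0. \tag{19}$$

*Step 4: $U*q^1\ge0$.* Tilt the law of $X$ by the martingale $e^{-\nu X_t-r_Bt}$. Under the new law, $-X$ is a Brownian motion with drift plus Poisson jumps of size $b$, and has mean $d>0$ per unit time. The measure $\tilde U(dz)=e^{\nu z}U(dz)$ is the renewal measure of its strict record values at visits.

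Put $\ell=b/4$ and $u_0=\tilde U([0,\ell])$. By the renewal property, every interval of length $\ell$ has mass at most $u_0$. We claim that

$$\tilde U\big((l,l+2\ell)\big)\ge u_0/K\qquad\text{for all }l>0\text{ and small }\Delta. \tag{20}$$

Let $S$ be the first time, in continuous time, that $-X\ge l-2b$. Up to and including $S$, the path has not exceeded $l$. Consider the event that:

- there is no jump in $(S,S+2]$;
- $-X$ rises by more than $3b$ between $S$ and $S+1$;
- $-X$ oscillates by less than $\ell$ on every subinterval of $[S,S+2]$ of length $\Delta$.

Its probability does not depend on $l$, and has a positive limit as $\Delta\to0$ because $\rho>0$. On this event, the first value above $l$ seen at a visit lies in $(l,l+\ell)$. Restarting the renewal process there proves (20).

For $y\le3\ell$, we have $(U*q^1)(y)\ge0$, since (19) is positive on $(0,3\ell]$ for small $\Delta$. For $y>3\ell$, (19) and (20) give

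$$e^{\nu y}(U*q^1)(y)\ge\frac\lambda2(1-e^{-\ell})\,\tilde U\big((y-3\ell,y-\ell)\big)-o(1)\int_{[0,y)}e^{-(y-z)}\tilde U(dz)\ge u_0\Big(\frac1K-o(1)\Big).$$

This is positive for all small $\Delta$, uniformly in $y$. □

### D Rare Visits

**Proof of Theorem 3.** Take $\Delta_1=\Delta$ and $\Delta_2=\kappa\Delta$, and let $\Delta\to\infty$. Put $u=-\nu+\Delta^{-3/2}$ and $s=u+2\pi i/(d\Delta)$. Taylor expansion at $-\nu$ gives

$$\Delta\psi(u)=-d\Delta^{-1/2}+O(\Delta^{-2}),\qquad\Delta\psi(s)=-2\pi i-d\Delta^{-1/2}+O(\Delta^{-1}).$$

Since $|\chi_s|\le1+|s|$, the last sum in (2) tends to zero at both $u$ and $s$. Therefore

$$e^{F_\Delta(u)}\sim e^{F_\Delta(s)}\sim\frac{\sqrt\Delta}d,\qquad e^{F_{\kappa\Delta}(u)}\sim\frac{\sqrt\Delta}{\kappa d},\qquad e^{F_{\kappa\Delta}(s)}\to\frac1{1-e^{-2\pi i\kappa}} .$$

The last limit is finite because $\kappa$ is not an integer. By (3), $|\hat w(s)|/|\hat w(u)|\to\kappa/(\kappa-1)>1$, and Lemma 2 shows that the value functions cross. For integer $\kappa$, dominance follows from nesting. □
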